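# Learning Bounded Unions of Planar Map Patterns with Contact Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kawamoto, Suzuki and Shoudai showed that planar map patterns whose variables are distinct and occupy disjoint cycles are polynomial time inferable from positive data. We allow variables to be repeated any number of times and to share vertices, though not edges, and we attach a *contact graph* to each pattern. For every fixed $k$ and every minor-closed graph class of bounded treewidth, unions of at most $k$ patterns with contact graphs in that class are polynomial time inferable from positive data, with minimal hypotheses of the same kind. The contact graphs of the earlier patterns have no vertices. Under the Exponential Time Hypothesis, no minor-closed class of unbounded treewidth admits a consistent polynomial time learner, even for $k=1$ and with arbitrary hypotheses.

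*Keywords: Planar Map, Graph Structured Pattern, Inductive Inference, Minimal Language, Treewidth*

## 1 Introduction

A *rooted planar map* is a graph drawn in the plane with a distinguished directed edge on its outer boundary. To describe the structure shared by several biconnected maps, Kawamoto, Suzuki and Shoudai [11] introduced *planar map patterns*, in which some regions are variables that can be filled with maps. Working in the framework of Angluin [1] and Shinohara [14], they showed that the resulting class $\mathcal{CPMPL}$ of languages is polynomial time inductively inferable from positive data.

That theorem concerns a single pattern whose variables are distinct and are bounded by pairwise disjoint cycles. The conclusion of [11] adds, without proof, that repeated variables can be handled in this setting. Disjointness makes a pattern rigid: the root determines the position of the whole pattern in a map. Once variable regions may touch, parts of the pattern can move, and repeated variables constrain these parts jointly. We record these constraints in a *contact graph* and determine how it governs learnability.

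Rigidity underlies the matching algorithms of Jiang and Bunke [10] and of Damiand et al. [5]. Solnon et al. [16] showed that submap isomorphism is NP-complete for disconnected patterns and studied its dependence on the number of components. These papers treat neither repeated variables nor inference. For strings, Reidenbach and Schmid [12] solved the membership problem under treewidth bounds, and Fernau et al. [6] computed minimal patterns by refinement. Arimura, Shinohara and Otsuki [2] gave a general refinement method for bounded unions, which we follow. Recently, Shoudai et al. [15] learned graph languages defined by clauses with repeated variables, assuming bounded degree and using membership queries.

In this paper, variable regions may share vertices but not edges. No bound is placed on vertex degrees or on repetitions, and no queries are used. Let $N$ be the total size of the examples read. We prove the following results.

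1. Fix $k$ and a minor-closed class of graphs of treewidth less than $w$. Unions of at most $k$ patterns with contact graphs in this class are inferable with update time $N^{O(k(w+1))}$. Every hypothesis is a minimal union of the same kind. It is correct once a certain set of at most $k(k+1)$ examples of polynomial size has appeared. The case $k=1$, $w=0$ already properly contains $\mathcal{CPMPL}$.
2. Under the Exponential Time Hypothesis (ETH), bounded treewidth is also necessary among minor-closed classes, and the exponent must grow linearly in $w$. This holds for all consistent learners, whatever hypotheses they use.
3. Under ETH, already for $w=0$, the exponent must grow linearly in $k$ for consistent, conservative learners whose hypotheses lie in the class.

The positive result rests on two facts about maps. Locally correct matchings are globally correct (Lemma 2). Moreover, one pattern can be refined toward another so that the new contact graph is a minor of one of the two old ones (Lemma 5).

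## 2 Preliminaries

Graphs are finite and simple unless stated otherwise, and plane graphs are drawn on the oriented sphere. Size means the number of edges. A *dart* is an edge with a direction. In a connected plane graph, the darts having a given face on their right form its *boundary walk*, and their number is the *length* of the face. A *root* is a distinguished dart. The face on its left is the *outer face*, whose boundary is the *frame*.

**Definition 1** A *pattern* is a connected rooted plane graph in which each face is either *constant* or a *hole*. Each hole carries a variable and a *mark*, which is a dart of its boundary walk. We require that

1. the outer face is constant, and every constant face is bounded by a cycle;
2. every edge lies on a constant face;
3. holes with the same variable have the same length.

A *map* is a pattern without holes.

Thus maps are the biconnected rooted plane graphs, as in [11]. The boundary walk of a hole may repeat vertices, but it cannot repeat an edge. We identify patterns that are isomorphic with respect to roots, cyclic orders, holes, variables and marks.

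**Definition 2** A *substitution* $\theta$ assigns to each variable $x$ of $P$ a pattern $\theta(x)$ whose frame has the length of the holes of $x$. To obtain $P\theta$, glue a copy of $\theta(x)$, without its outer face, into every hole of $x$. The frame is laid along the boundary walk with the root on the mark. For patterns $P,Q$, write $Q\preceq P$ if $Q=P\theta$ for some $\theta$. The *language* $L(P)$ is the set of maps $M\preceq P$. For a set $\Pi$ of patterns, $L(\Pi)=\bigcup_{P\in\Pi}L(P)$.

Results of gluing that are not patterns, for example those with parallel edges, are disregarded. We write $P\{x:=D\}$ when only $x$ is replaced.

Let $T_\ell(y,r)$ be the $\ell$-cycle whose inner face is a hole with variable $y$, marked $r$ darts after the root. Substituting it for $x$ renames $x$ to $y$ and advances the marks by $r$. We write $T_\ell$ when $y$ and $r$ do not matter. The language $L(T_\ell)$ consists of all maps of frame length $\ell$.

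An *injection* of one plane graph into another is an injective graph homomorphism that preserves the cyclic order at every vertex. An *embedding* of $P$ in $Q$ is an injection that preserves the root and takes the boundary walk of each constant face to that of a constant face.

Let $\partial h$ be the subgraph formed by the boundary of a hole $h$, and let $\varphi$ be an injection of $\partial h$ into a pattern $Q$. Since $\partial h$ is connected, $\varphi$ takes the boundary walk of $h$ to the boundary walk of a face of $\varphi(\partial h)$. Cut out the part of $Q$ in this face, so that the walk becomes the frame, and root it at the image of the mark. The result is the *content* of $h$ under $\varphi$.

The content is a pattern. It is connected because $Q$ is, and each of its edges lies on a constant face. Cutting only splits vertices, so it creates no loop, no parallel edges and no repeated vertex on a constant face.

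**Lemma 1** *We have $Q\preceq P$ if and only if there is an embedding of $P$ in $Q$ under which holes with the same variable have the same content. The relation $\preceq$ is transitive.*

We call such an embedding a *matching*.

*Proof.* Frames are cycles, so gluing identifies no two vertices of $P$. The inclusion of $P$ in $P\theta$ is therefore an embedding, and each hole of $x$ has content $\theta(x)$. Conversely, since $P$ is connected, an embedding takes the faces of $P$ to the faces of its image. The contents under a matching thus define a substitution producing $Q$. Finally, if $Q=P\theta$ and $R=Q\tau$, then each hole of $x$ has content $\theta(x)\tau$ under the composite embedding of $P$ in $R$. □

**Definition 3** A *piece* of $P$ is a class of constant faces under the equivalence generated by sharing an edge. The piece containing the outer face is the *core*, and the other pieces are *loose*. A *cluster* is a class of holes under the equivalence generated by sharing a vertex or a variable. A piece *borders* a cluster if one of its edges lies on a hole of the cluster.

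The *contact graph* $\Gamma(P)$ has the loose pieces as vertices. Two of them are adjacent if they border a common cluster.

Every edge belongs to exactly one piece, and we also regard a piece as the subgraph formed by its edges. For example, hanging $c$ disjoint triangles in the hole of $T_\ell$, each attached at one vertex, gives the contact graph $K_c$. Hanging them in $c$ different clusters of a pattern without loose pieces gives $c$ isolated vertices.

**Definition 4** Let $\mathcal G$ be a nonempty minor-closed class of graphs; in particular, it contains the graph with no vertices. Let $\mathcal P^k(\mathcal G)$ be the family of nonempty sets of at most $k$ patterns with contact graphs in $\mathcal G$, and let $\mathcal L^k(\mathcal G)$ be the class of their languages.

Let $\mathcal G_w$ be the class of graphs having a tree decomposition with bags of size at most $w$. Thus $\mathcal G_0$ contains only the graph with no vertices.

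In [11], a variable is an extra vertex joined to a surrounding cycle. Deleting these vertices leaves holes bounded by pairwise disjoint cycles. The sphere stays connected when we remove these disjoint closed discs and the finitely many remaining vertices, so all constant faces lie in the core. Hence $\mathcal{CPMPL}\subseteq\mathcal L^1(\mathcal G_0)$.

In Sections 3–5 we fix $k\ge1$, $w\ge0$ and a nonempty minor-closed class $\mathcal G\subseteq\mathcal G_w$. Constants in exponents are absolute, while constant factors in running times may depend on $k$, $w$ and $\mathcal G$. Membership in $\mathcal G$ is decidable in cubic time [13, XIII and XX]. For a graph in $\mathcal G_w$, a tree decomposition with bags of size at most $w$ can be found in linear time [4]. Every clique lies in some bag.

## 3 A Polynomial Time Algorithm for Matching Patterns with Loose Pieces

This section treats the following problem.

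**Membership Problem**
**Input:** A map $M$ and a pattern $P$ with $\Gamma(P)\in\mathcal G_w$, of total size $N$.
**Problem:** Is $M\in L(P)$?

A *placement* of a piece is an injection of it into $M$ that takes the boundary walk of each of its constant faces to that of a face of $M$. A placement of the core must also preserve the root.

The image of a dart determines the image of its reverse. It also determines the images of all darts of the constant face on its right, if there is one. Since the faces of a piece are linked by shared edges, the image of one dart determines the placement. This is the rigidity used in [5, 10, 11]. Hence the core has at most one placement, a loose piece has at most $2N$, and all placements can be listed in polynomial time.

Let $H_g$ be the union of the pieces bordering a cluster $g$. A choice of placements for these pieces is *good for $g$* if they combine into an injection of $H_g$ under which holes of $g$ with the same variable have the same content. Pieces that border no common cluster are never compared, not even for overlap. The next lemma shows that this is harmless.

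**Lemma 2** *We have $M\in L(P)$ if and only if some choice of one placement for each piece is good for every cluster.*

*Proof.* A matching restricts to such a choice.

Conversely, take such a choice, and let $\varphi$ be the resulting function on the darts of $P$. Glue into each hole its content. This gives a connected graph $\Sigma$ on the sphere, not yet known to be simple. Extend $\varphi$ to a function $\pi$ on the darts of $\Sigma$ by sending each inner dart of a content to the dart of $M$ from which it was copied. Then $\pi$ commutes with reversal, and it takes each boundary walk bijectively to a boundary walk.

We claim that $\pi$ takes the darts leaving any vertex $v$ bijectively to the darts leaving a vertex of $M$. This is clear if $v$ is interior to a hole, so let $v$ be a vertex of $P$.

If $v$ lies on no hole, all edges at $v$ belong to one piece. Otherwise the holes at $v$ belong to one cluster $g$. Starting from any edge of $P$ at $v$ and turning around $v$, we stay in one piece until we reach a hole. Hence all these edges lie in $H_g$.

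In either case, the darts $d_1,\dots,d_r$ of $P$ leaving $v$, listed in cyclic order, have distinct images that leave one vertex in the same cyclic order. If the corner from $d_i$ to $d_{i+1}$ is constant, then $\varphi(d_i)$ and $\varphi(d_{i+1})$ are consecutive in $M$. If it belongs to a hole, the content supplies exactly the darts of $M$ between $\varphi(d_i)$ and $\varphi(d_{i+1})$. This proves the claim.

The function $\pi$ commutes with two permutations of darts: reversal, and passing to the next dart of a boundary walk. These permutations therefore take fibres of $\pi$ bijectively to fibres. They act transitively on the darts of $M$, so all fibres have the same size $s\ge1$. By the bijections above, $\Sigma$ has $s$ times as many vertices, edges and faces as $M$. Euler's formula gives $2=2s$.

Thus $\pi$ is a root-preserving isomorphism. Holes with the same variable lie in one cluster and have the same content, so $M=P\theta$ for some $\theta$. □

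**Lemma 3** *The membership problem is solvable in time $N^{O(w+1)}$.*

*Proof.* Lemma 2 gives a constraint satisfaction problem. After the core is placed, there is one unknown for each loose piece, with at most $2N$ values. There is one constraint for each cluster, and it can be tested in polynomial time.

The unknowns of a constraint form a clique of $\Gamma(P)$, so they lie in one bag. We apply the usual dynamic programming [7]. Working upward from the leaves, keep those of the at most $(2N)^w$ assignments to a bag that satisfy its constraints and agree with a kept assignment of each child. Accept if an assignment survives at the root. □

## 4 A Polynomial Time Algorithm for Finding a Minimal Union of Patterns

A pattern fixes the frame length, so a sample can be covered by $k$ patterns exactly when it has at most $k$ frame lengths.

**Minimal Language (MINL) Problem**
**Input:** A nonempty finite set $S$ of maps, of total size $N$, with at most $k$ frame lengths.
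**Output:** A set $\Pi\in\mathcal P^k(\mathcal G)$ such that $L(\Pi)$ is inclusion-minimal among the members of $\mathcal L^k(\mathcal G)$ containing $S$.

We first reduce inclusion of languages to $\preceq$. For $a\ge2$, let $W(\ell,a)$ be the following subdivided wheel. Its frame is an $\ell$-cycle. An inner hub is joined to the tail of the root by a path of length $a+1$, and to each other frame vertex by a path of length $a$. The inner faces have lengths $2a+1$ and $2a+2$.

Let $P$ have size $n$ and variables $x_1,\dots,x_v$, whose holes have lengths $\ell_1,\dots,\ell_v$. For $0\le t\le k$, put
$$\theta_t(x_i)=W(\ell_i,\;n+tv+i),\qquad P^{(t)}=P\theta_t .$$
The graph $P^{(t)}$ is simple, and each new face is bounded by a cycle made of an edge of $P$ and two spokes. So $P^{(t)}$ is a map in $L(P)$. The hole lengths sum to at most $n$, so its size is $O(kn^2)$.

**Lemma 4** *For any pattern $P$ and any set $\Pi$ of at most $k$ patterns, the following are equivalent:*

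*(a) $P^{(0)},\dots,P^{(k)}\in L(\Pi)$;*

*(b) $P\preceq Q$ for some $Q\in\Pi$;*

*(c) $L(P)\subseteq L(\Pi)$.*

*Proof.* Transitivity gives (b)⇒(c), and (c)⇒(a) is immediate.

Assume (a). Some $Q\in\Pi$ matches both $P^{(s)}$ and $P^{(t)}$ with $s\ne t$. These maps have no common face length greater than $n$. Hence all constant faces of $Q$ have length at most $n$.

Let $\varphi$ be a matching of $Q$ in $P^{(t)}$. The faces of $P^{(t)}$ of length at most $n$ are exactly the constant faces of $P$. Every edge of $Q$ lies on a constant face, so $\varphi$ is also an embedding of $Q$ in $P$. If a hole of $Q$ has content $C$ in $P$, then its content in $P^{(t)}$ is $C\theta_t$.

We can recover $C$ from $C\theta_t$. Its graph is the union of the frame and the boundaries of the inner faces of length at most $n$, and those are its inner constant faces. Each other inner face of this graph contains a wheel. The spoke lengths identify the variable, and the longest spoke identifies the mark.

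Consequently, holes of $Q$ with the same variable have the same content in $P$. Lemma 1 gives $P\preceq Q$. □

If $L(P)=L(Q)$, it follows that $P\preceq Q\preceq P$. Counting constant faces and then variables shows that $P$ and $Q$ differ only by renaming variables and shifting marks. So the contact graph depends only on the language. Also, patterns with touching holes or repeated variables define languages outside $\mathcal{CPMPL}$.

An *elementary refinement* of $P$ is a pattern $P\{x:=D\}$ of one of two kinds.

- In a *face step*, $D$ has exactly one inner constant face, and its holes carry distinct new variables.
- In a *merge step*, $D=T_\ell(y,r)$ for another variable $y$ of $P$.

**Lemma 5** *If $Q\preceq P$ and $P\not\preceq Q$, then $P$ has an elementary refinement $P'$ such that $Q\preceq P'$ and $\Gamma(P')$ is a minor of $\Gamma(P)$ or of $\Gamma(Q)$.*

*Proof.* Let $Q=P\theta$. Suppose first that $f$ is an inner constant face of some $\theta(x)$ that meets the frame. Let $D$ consist of the frame and the boundary of $f$. Declare $f$ constant, and give the other inner faces distinct new variables and arbitrary marks. We say that $P'=P\{x:=D\}$ arises by *adding $f$*.

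The graph of $P'$ is a connected subgraph of $Q$, and its constant faces are constant faces of $Q$ that cover all its edges. So $P'$ is a pattern. Substituting for the new variables their contents in $\theta(x)$, and using $\theta$ elsewhere, shows that $Q\preceq P'$.

Two holes of $P'$ that share a vertex or a variable lie inside holes of $P$ that coincide or share a vertex or a variable. Hence

(∗) the holes of a cluster of $P'$ lie inside the holes of one cluster of $P$.

We now distinguish three cases.

*Case 1: some $\theta(x)$ has an inner constant face $f$ sharing an edge with its frame.* Add $f$. We show that $\Gamma(P')$ is a minor of $\Gamma(P)$.

Each copy of $f$ shares an edge with a constant face of $P$. So each loose piece $K$ of $P'$ contains a nonempty set $B(K)$ of pieces of $P$, all loose. These sets are pairwise disjoint.

Distinct pieces of $P$ share no edge, and neither do distinct copies of $f$. The members of $B(K)$ are therefore linked through copies of $f$. Two pieces sharing an edge with the same copy both have an edge on the hole containing it. Hence $B(K)$ is connected in $\Gamma(P)$.

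Suppose that $K$ borders a cluster $g'$ of $P'$ through an edge $e$, and let $g$ be the cluster of $P$ given by (∗). If $e$ is an edge of $P$, its piece belongs to $B(K)$ and borders $g$. Otherwise $e$ lies on a copy of $f$ inside a hole of $g$. A piece of $P$ sharing an edge with that copy then belongs to $B(K)$ and borders $g$. Thus, if $K_1$ and $K_2$ are adjacent in $\Gamma(P')$, an edge of $\Gamma(P)$ joins $B(K_1)$ and $B(K_2)$. This gives the required minor.

*Case 2: Case 1 fails, but some $\theta(x)$ has an inner constant face.* Then $\theta(x)$ has an edge outside its frame, and by connectivity one such edge meets the frame. It lies on an inner constant face $f$. Add $f$. We show that $\Gamma(P')$ is isomorphic to a subgraph of $\Gamma(Q)$.

Since Case 1 fails, every face of $Q$ that lies inside a hole $h$ of $P$ and has an edge on $\partial h$ is a hole. Therefore the pieces of $P$ are pieces of $Q$, and every other piece of $Q$ lies inside a single hole of $P$. The pieces of $P'$ are those of $P$ together with the individual copies of $f$, which lie in different holes. Sending each piece of $P'$ to the piece of $Q$ containing it is thus injective and takes loose pieces to loose pieces.

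For a hole $h$ of $P$, let $Z(h)$ be the set of holes of $Q$ inside $h$ that have a vertex on $\partial h$. The holes along consecutive boundary edges of $h$ share a vertex, and every member of $Z(h)$ shares a vertex with one of them. So $Z(h)$ lies in one cluster of $Q$.

If $h_1$ and $h_2$ share a vertex, so do some members of $Z(h_1)$ and $Z(h_2)$. If they share a variable, they receive the same pattern, so some members of $Z(h_1)$ and $Z(h_2)$ share a variable. Hence, for each cluster $g$ of $P$, one cluster $g^*$ of $Q$ contains all $Z(h)$ with $h\in g$.

Let a piece $K$ of $P'$ border a cluster $g'$, and let $g$ be given by (∗). If $K$ is a piece of $P$, it has an edge on some $h\in g$, and this edge lies on a member of $Z(h)$. Otherwise $K$ is a copy of $f$ inside some $h\in g$, and it meets $\partial h$ at a vertex $v$. Turn around $v$ inside $h$, starting from this copy. The last face before $\partial h$ is a hole of $Q$, so we meet a first hole. It belongs to $Z(h)$ and shares an edge with the piece of $Q$ containing $K$.

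In both situations the image of $K$ borders $g^*$. So adjacency is preserved.

*Case 3: no $\theta(x)$ has an inner constant face.* Then each $\theta(x)$ has the form $T_\ell(y,r)$. If distinct variables were sent to distinct variables, $\theta$ could be inverted, giving $P\preceq Q$. So there are $x\neq x'$ with $\theta(x)=T_\ell(y,r)$ and $\theta(x')=T_\ell(y,r')$.

Put $P'=P\{x:=T_\ell(x',r-r')\}$, with the shift taken modulo $\ell$. Then $Q\preceq P'$. The two patterns have the same pieces and holes, and holes sharing a variable in $P'$ share one in $Q$. Hence $\Gamma(P')$ is a subgraph of $\Gamma(Q)$. □

Let $\mathrm{Ref}(P)$ be the set of elementary refinements of $P$ that have contact graph in $\mathcal G$ and match some member of $S$. We keep one representative of refinements that differ only in the names and marks of the new variables. For $P\in\Pi$, let
$$S_P=S\setminus L(\Pi\setminus\{P\}).$$
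The following algorithm uses the refine-and-divide scheme of [2].

```
Algorithm MINL(S)
  Π := { T_ℓ : ℓ is the frame length of a map in S };
  while some P ∈ Π has a set R ⊆ Ref(P)
        with S_P ⊆ L(R) and |R| ≤ k − |Π| + 1 do
    choose such a P, and for it such an R of least size;
    Π := (Π \ {P}) ∪ R;
  return Π
```

**Lemma 6** *Any set returned by Algorithm MINL solves the MINL problem.*

*Proof.* We first check three invariants: $\Pi\in\mathcal P^k(\mathcal G)$, $S\subseteq L(\Pi)$, and $S_P\ne\emptyset$ for all $P\in\Pi$. They hold initially, and a replacement clearly preserves the first two.

For the third, the old members keep their private examples because $L(R)\subseteq L(P)$. Since $R$ has least size, each of its members matches an example in $S_P$ that no other member of $R$ matches. This example is private in the new set.

Let $\Pi$ be returned. Suppose that $S\subseteq L(\Pi')\subsetneq L(\Pi)$ with $\Pi'\in\mathcal P^k(\mathcal G)$. Discard the members of $\Pi'$ that match no example. By Lemma 4, each $Q\in\Pi'$ satisfies $Q\preceq a(Q)$ for some $a(Q)\in\Pi$.

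If $Q$ matches an example in $S_P$, then so does $a(Q)$, and hence $a(Q)=P$. Thus $a^{-1}(P)$ covers $S_P$ for every $P\in\Pi$. All these fibres are nonempty, so each has at most $k-|\Pi|+1$ members.

Choose $P\in\Pi$ with $L(P)\not\subseteq L(\Pi')$. Then $P\not\preceq Q$ for each $Q\in a^{-1}(P)$. Since $\mathcal G$ is minor-closed, Lemma 5 gives $P_Q\in\mathrm{Ref}(P)$ with $Q\preceq P_Q$. The set $R=\{P_Q: Q\in a^{-1}(P)\}$ satisfies the loop condition, a contradiction. □

**Lemma 7** *Algorithm MINL halts in time $N^{O(k(w+1))}$.*

*Proof.* Every pattern that enters $\Pi$ matches an example. It therefore has at most $N$ edges, at most $N$ constant faces and at most $N$ variables. A face step increases the number of constant faces. A merge step preserves that number and decreases the number of variables. So a chain of refinements has length at most $(N+1)^2$. The replacements form a forest with at most $k$ leaves, and there are at most $k(N+1)^2$ iterations.

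Next we list $\mathrm{Ref}(P)$. There are at most $N^3$ merge steps. Suppose that a face step $P\{x:=D\}$ matches $M\in S$, and restrict the matching to $P$. The graph of $D$ then consists of the frame and one face of the content of a hole $h$ of $x$. This content is determined by the placements of the pieces having an edge on $h$. At most $w$ of these pieces are loose, because they form a clique of $\Gamma(P)$.

We therefore try all choices of $M$, of $h$, of placements of these pieces that give an injection of $\partial h$, and of an inner face of the content. This produces $N^{O(w+1)}$ candidates. We test whether each is a pattern with contact graph in $\mathcal G$, and then find the examples it matches by Lemma 3.

Finally, trying all subsets of at most $k$ refinements takes time $N^{O(k(w+1))}$ per iteration. □

## 5 Polynomial Time Learnability of Unions of Pattern Languages

A *text* for a language is an infinite sequence listing exactly its members. A deterministic learner *identifies* a class if, on every text for a language in the class, its hypotheses converge to a description of that language.

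The learner is *consistent* if each hypothesis contains the examples read. It is *conservative* if it changes a hypothesis only on an example outside it. Its *update time* is measured in the total size $N$ of the examples read. These requirements apply only to texts for languages in the class. A class is *polynomial time inductively inferable from positive data* if a consistent, conservative learner identifies it with polynomial update time [1, 14]. A learner for $\mathcal L^k(\mathcal G)$ is *proper* if its hypotheses belong to $\mathcal P^k(\mathcal G)$.

Lemmas 3, 4, 6 and 7 yield the main positive result.

**Theorem 1** *Fix $k\ge1$, $w\ge0$ and a nonempty minor-closed class $\mathcal G\subseteq\mathcal G_w$. Then $\mathcal L^k(\mathcal G)$ is polynomial time inductively inferable from positive data by a proper learner with update time $N^{O(k(w+1))}$. Every hypothesis is minimal in $\mathcal L^k(\mathcal G)$ for the examples read.*

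*If the target patterns have size at most $n$, there are at most $k(k+1)$ examples, each of size $O(kn^2)$, after whose appearance the hypothesis is correct and never changes.*

*Proof.* The learner runs Algorithm MINL on the first example. Afterwards it keeps its hypothesis if the new example belongs to it, and otherwise runs Algorithm MINL on all examples read. It is proper, consistent and conservative, and Lemmas 3 and 7 bound its update time. A new hypothesis is minimal by Lemma 6. A retained hypothesis stays minimal as the sample grows.

Let $\Pi^*$ be the target. Suppose that the maps $P^{(t)}$ with $P\in\Pi^*$ and $0\le t\le k$ have all appeared, and let $\Pi$ be the current hypothesis. Lemma 4 gives $L(\Pi^*)\subseteq L(\Pi)$. Since $L(\Pi^*)$ contains the sample, minimality gives equality. No later example causes a change. □

In particular, the learner for $\mathcal L^1(\mathcal G_0)$ identifies every language in $\mathcal{CPMPL}$. Its intermediate hypotheses may have touching holes or repeated variables.

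## 6 Lower Bounds for Learning Pattern Languages

By the sparsification lemma [9], ETH is equivalent to the following statement. There is $\delta>0$ such that no algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$. In this section we assume ETH and fix such a $\delta$. Boolean variables are called *atoms*, and clauses are nonempty.

We also use the locking sequence lemma of Blum and Blum [3]. If a learner identifies $L$, there is a finite sequence $\sigma$ of members of $L$ on which it outputs a description of $L$, and this output is unchanged on every extension of $\sigma$ by members of $L$.

That consistency can obstruct efficient learning was shown for string patterns, with positive and negative data, by Wiehagen and Zeugmann [17]. The use of grid minors to derive hardness from large treewidth follows Grohe, Schwentick and Segoufin [8].

A *$t$-system* in a graph is a family of nonempty connected vertex sets $X_1,\dots,X_t$ such that any two intersect or are joined by an edge, and each vertex lies in at most two of them. The singletons form a $t$-system in $K_t$. A graph with a $t\times t$ grid minor also has one: let $X_a$ be the union of the branch sets in row $a$ and column $a$.

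**Lemma 8** *For every graph $G$ with at least one vertex, there is a pattern $P_G$ of frame length 4 with $\Gamma(P_G)=G$ and the following property. If $G$ has a $t$-system, then a 3-CNF formula $F$ with $m$ clauses can be converted into a map $M_F$ of frame length 4 such that $M_F\in L(P_G)$ exactly when $F$ is satisfiable. For fixed $G$, the conversion takes time $2^{12m/t}m^{O(1)}$.*

*Proof.* Let $G$ have vertices $1,\dots,n$. A *necklace* is the following plane graph. Draw a path $u,p_1,q_1,\dots,p_n,q_n,u'$ from left to right. Above each edge $p_jq_j$ add a vertex $r_j$, forming the $j$th triangle. Join $u$ to $u'$ by two paths of length 2, one above everything and one below. Besides the triangles, there is an *upper face* of length $3n+3$, a *lower face* of length $2n+3$, and an exterior of length 4.

*The pattern.* Take a necklace $B_0$ and root it so that its exterior is the outer face. Inside its $i$th triangle draw a necklace $B_i$, identifying the vertex $u$ of $B_i$ with the vertex $r_i$ of $B_0$. The outer face and all upper and lower faces are constant. The remainder of each triangle of $B_0$ is a hole with its own variable and an arbitrary mark.

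For $i\ge1$, the $j$th triangle of $B_i$ is a hole marked at $(p_j,r_j)$. It carries the variable $x_{\{i,j\}}$ if $ij$ is an edge of $G$, and its own variable otherwise.

This defines $P_G$. Its core is $B_0$ and its loose pieces are $B_1,\dots,B_n$. Distinct holes share no vertex, so $\Gamma(P_G)=G$.

*The formula.* Split the clauses into groups $F_1,\dots,F_t$ of size at most $\lceil m/t\rceil$. For a vertex $i$, let $V_i$ be the set of atoms in the groups $F_a$ with $i\in X_a$. Then $|V_i|\le b:=6\lceil m/t\rceil$. Call an assignment to $V_i$ *admissible* if it satisfies these groups.

The formula is satisfiable exactly when there are admissible assignments $\gamma_1,\dots,\gamma_n$ such that $\gamma_i$ and $\gamma_j$ agree on $V_i\cap V_j$ for every edge $ij$. One direction is by restriction. For the other, the connectivity of $X_a$ makes all its vertices agree on the atoms of $F_a$. Any two of the sets intersect or are adjacent, so the resulting assignments to the groups agree pairwise. Together they satisfy $F$.

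*The map.* Start from $B_0$. Inside its $i$th triangle attach at $r_i$, side by side, one copy of $B_i$ for each admissible assignment $\gamma$ to $V_i$. Fill the $j$th triangle of this copy with $W(3,2+\beta)$, rooted at $(p_j,r_j)$. Here $\beta$ is the number whose binary digits are the values of $\gamma$ on $V_i\cap V_j$, in a fixed order of the atoms. Fill the remainder of each triangle of $B_0$ with $W(\ell,2n+2)$, where $\ell$ is its length.

The result $M_F$ is simple and all its faces are bounded by cycles, so it is a map. For fixed $G$, it has size $O(4^b)$ and can be built in the stated time.

An embedding of $P_G$ in $M_F$ fixes $B_0$, by rigidity. It takes the upper face of $B_i$ to a face of length $3n+3$ at $r_i$ other than the upper face of $B_0$. The lower faces at $r_i$ are shorter and the wheel faces there are longer. So the image is the upper face of a copy attached at $r_i$, and by rigidity $B_i$ is mapped onto that copy in the natural way.

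Conversely, any choice of one copy for each $i$ gives an embedding. It is a matching exactly when the chosen assignments agree along every edge of $G$. □

**Lemma 9** *Let $\mathcal G$ be minor-closed and contain a graph with a $t$-system. If a consistent learner, with arbitrary hypotheses, identifies $\mathcal L^1(\mathcal G)$ with update time $O(N^d)$, where $d\ge1$, then $d\ge\delta t/12$.*

*Proof.* Let $G$ be such a graph, and fix a locking sequence $\sigma$ for $L(P_G)$. Given $F$, run the learner on $\sigma$ followed by $M_F$. This sequence begins a text for $L(T_4)\in\mathcal L^1(\mathcal G)$, so consistency and the time bound apply.

If $M_F\in L(P_G)$, the last example leaves the hypothesis unchanged. Otherwise consistency forces a change. Since $\sigma$ does not depend on $F$, Lemma 8 gives a satisfiability algorithm with running time $2^{12dm/t}m^{O(d)}$. Hence $12d/t\ge\delta$. □

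**Lemma 10** *If a proper, consistent and conservative learner identifies $\mathcal L^k(\mathcal G_0)$ with update time $O(N^d)$, where $d\ge1$, then $d\ge\delta k/3$.*

*Proof.* Given $F$ with $m$ clauses, split its atoms into $k$ blocks of size at most $\lceil 3m/k\rceil$. Number the clauses and blocks together as $1,\dots,m+k$. For each assignment to a block, form the set consisting of that block and the clauses the assignment satisfies.

Call these sets $A_1,\dots,A_s$, repeating one if necessary so that $s\ge3$. For fixed $k$, we have $s=O(2^{3m/k})$. Every element lies in some set, and at most $k$ sets cover all elements exactly when $F$ is satisfiable.

For each element $e$, build a map $M_e$ from an $s$-cycle. Join the ends of the $j$th frame edge by a new inner path, forming a face of length 3 if $e\in A_j$ and of length $e+3$ otherwise. Let $\Pi$ be the learner's hypothesis after $M_1,\dots,M_{m+k}$. We claim that $\Pi$ contains a pattern $T_s$ exactly when $F$ is unsatisfiable.

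Suppose that $\Pi$ contains no $T_s$. Each member that matches an example then has an inner constant face. It has no loose piece, so some inner constant face lies on a frame edge, say the $j$th. If that face is a triangle, the pattern matches only examples $M_e$ with $e\in A_j$. Otherwise it matches just one example. In either case, the elements it covers lie in one of the sets. By consistency, $F$ is satisfiable.

Conversely, suppose that $F$ is satisfiable, and take a cover by at most $k$ sets. For each chosen $A_j$, form the pattern consisting of an $s$-cycle, a constant triangle with a new inner vertex on the $j$th edge, and one hole. The union $L'$ of their languages belongs to $\mathcal L^k(\mathcal G_0)$ and contains the examples. By Lemma 4, $L'\subsetneq L(T_s)$. If $\Pi$ contained $T_s$, the conservative learner would keep $\Pi$ forever on a text for $L'$ beginning with these examples. It would then fail to identify $L'$. This proves the claim.

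The examples have total size $O(s(m+k)^2)$. We have thus decided satisfiability in time $2^{3dm/k}m^{O(d)}$, so $3d/k\ge\delta$. □

Together with Theorem 1, these lemmas give the classification.

**Theorem 2** *Assume ETH. Let $k\ge1$, and let $\mathcal G$ be a nonempty minor-closed class of graphs.*

1. *The class $\mathcal L^k(\mathcal G)$ is polynomial time inductively inferable from positive data if and only if $\mathcal G$ has bounded treewidth. If the treewidth is unbounded, no consistent learner for this class has polynomial update time, whatever hypotheses it uses.*
2. *Every consistent learner for $\mathcal L^k(\mathcal G_w)$ with update time $O(N^d)$, $d\ge1$, has $d\ge\delta w/12$.*
3. *Every proper, consistent and conservative learner for $\mathcal L^k(\mathcal G_0)$ with update time $O(N^d)$, $d\ge1$, has $d\ge\delta k/3$.*

*Proof.* Theorem 1 covers bounded treewidth. For every $t$, each graph of sufficiently large treewidth has a $t\times t$ grid minor [13, V]. So a class of unbounded treewidth contains graphs with $t$-systems for all $t$. Since $\mathcal L^1(\mathcal G)\subseteq\mathcal L^k(\mathcal G)$, Lemma 9 excludes every exponent $d$. This proves part 1.

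Part 2 is trivial for $w=0$ and otherwise follows from Lemma 9 with $K_w\in\mathcal G_w$. Part 3 is Lemma 10. □

## 7 Conclusions

We have extended the learnability theorem of [11] to bounded unions of planar map patterns with repeated variables and with holes that share vertices, provided that their contact graphs have bounded treewidth. Under ETH, this condition is exact for minor-closed classes of contact graphs. For each fixed $k$, the linear growth of the exponent in $w$ is then optimal as well.

Three questions remain open. We do not know whether the exponent $O(k(w+1))$ can be lowered to $O(k+w)$. The treewidth lower bound uses repeated variables, so it does not classify patterns whose variables are all distinct. Finally, our results do not cover holes that share an edge.
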